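\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathit{HH}}
\newcommand{\PHHZ}{\mathcal{PHHZ}}
\newcommand{\BDB}{\mathbb{BB}}
\newcommand{\dil}{d_{\mathit{IL}}}
\newcommand{\dgh}{d_{\mathit{GH}}}
\newcommand{\dc}{d_{\mathrm{conc}}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title[Bigraded barcodes and concentration of measure]{Stability of bigraded persistence barcodes under concentration of measure}
\author{Claude}
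\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the persistent double homology of moment-angle complexes from finite pseudo-metric spaces to arbitrary metric measure spaces by adding a mass parameter. We prove that the resulting bigraded modules and barcodes are stable in Gromov's observable distance, and hence under outliers and high-dimensional noise. The Gromov--Hausdorff stability theorem of Bahri, Limonchenko, Panov, Song and Stanley is the case of finite spaces and zero mass.
\end{abstract}

\maketitle

\section{Introduction}

A point cloud $X$ determines the nested Vietoris--Rips complexes $R(X,t)$, and with them the nested moment-angle complexes $\mathcal Z_{R(X,t)}$. The double homology of these spaces, introduced in~\cite{LPSS}, forms a bigraded persistence module $\PHHZ(X)$. Bahri, Limonchenko, Panov, Song and Stanley proved in \cite[Theorem~4.23]{BLPSS} that
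\begin{equation}\label{eq_old}
  \dil\bigl(\PHHZ(X),\PHHZ(Y)\bigr)\le 2\dgh(X,Y)
\end{equation}
for finite pseudo-metric spaces $X$ and $Y$. Here $\dil$ is the interleaving distance and $\dgh$ is the Gromov--Hausdorff distance.

Double homology has since been studied for several classes of complexes \cite{SV,KSV} and compared with \"uberhomology and poset homology \cite{CCC,Va}. The related persistent Lyubeznik numbers are stable under uniform perturbations of a filtration of a fixed complex~\cite{HSW}. As far as we know, inequality~\eqref{eq_old} itself has not been strengthened.

There are two common kinds of error which \eqref{eq_old} does not control. The first is contamination by outliers: one distant point erases all but two of the bars of $\PHHZ(X)$, see \cite[Proposition~3.7]{BLPSS}. The second is noise that is small in each coordinate but spread over many coordinates, so that almost every point moves far. For ordinary homology, outliers are handled by a second parameter measuring density. The resulting bifiltrations have stability properties in the Gromov--Prokhorov distance, by the work of Blumberg and Lesnick~\cite{BL}; see also~\cite{HS}. Errors of the second kind are large in that distance too.

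Both kinds of error are small in Gromov's \emph{observable distance} $\dc$, which metrizes concentration of measure \cite{Gr,Sh}. Call two metric measure spaces $(\epsilon,\delta)$-close if, under some coupling, every $1$-Lipschitz function on one of them agrees with a $1$-Lipschitz function on the other up to~$\epsilon$, outside a set of measure at most~$\delta$. The exceptional set may depend on the function, so there need not be any approximate isometry between large parts of the two spaces. The degree-Rips and subdivision-Rips bifiltrations studied in~\cite{BL} are not continuous for~$\dc$ (see Example~\ref{ex_cube}), and we are not aware of an earlier stability theorem for barcodes in this distance.

We show that double homology has such a theorem. To a metric measure space $(X,\mu)$ we assign a bigraded module $\PHHZ(X,\mu)$ with two parameters, scale and mass. For a finite space with positive weights, it equals $\PHHZ(X)$ at all small masses. Our main result (Theorem~\ref{thm_main}) says that the modules of $(\epsilon,\delta)$-close spaces are $(2\epsilon,(j+1)\delta)$-interleaved in bidegree $(-i,2j)$. In particular,
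\begin{equation}\label{eq_new}
  \dil\bigl(\PHHZ_{-i,2j}(X,\mu),\PHHZ_{-i,2j}(Y,\nu)\bigr)\le (j+1)\,\dc(X,Y).
\end{equation}
The spaces need not be finite, compact or bounded. The case $\delta=0$ of the interleaving contains~\eqref{eq_old}, with the same constant. For perturbations of Gromov--Prokhorov type we obtain the sharp shift $(2\epsilon,\delta)$ in all bidegrees. It follows that the original module $\PHHZ(X)$ of a point cloud can be estimated from a measure corrupted by outliers and Gaussian noise, with an error independent of the ambient dimension (Corollary~\ref{cor_recover} and Example~\ref{ex_gauss}).

Section~\ref{sec_prelim} fixes the notation for interleavings and double homology.

Section~\ref{sec_def} shows that double homology is a functor on graphs and their homomorphisms, and uses this to define $\PHHZ(X,\mu)$.

Section~\ref{sec_stab} contains the proof of stability. Closeness of two spaces provides homomorphisms between their graphs only on a few vertices at a time. We first show that such local data induce maps in double homology (Proposition~\ref{prop_lift}); this extends the doubling invariance proved in~\cite{BLPSS}. We then show that these maps form an interleaving (Theorem~\ref{thm_transfer}), and construct the local data from distance functions.

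\section{Preliminaries}\label{sec_prelim}

\subsection{Interleavings and barcodes}
Coefficients are taken in a principal ideal domain~$\mathbf k$. A \emph{persistence module} $\mathcal M$ with $d$ parameters is a functor $u\mapsto\mathcal M_u$ from the poset $\RR^d_{\ge0}$ to $\mathbf k$-modules. We need only $d=1,2$. The maps $\mathcal M_u\to\mathcal M_{u'}$ for $u\le u'$ are its \emph{structure maps}.

For $e\in\RR^d_{\ge0}$, an \emph{$e$-interleaving} of $\mathcal M$ and $\mathcal N$ consists of maps
\[
  \beta_u\colon\mathcal M_u\to\mathcal N_{u+e},\qquad
  \gamma_u\colon\mathcal N_u\to\mathcal M_{u+e},
\]
natural in $u$, such that $\gamma_{u+e}\beta_u$ and $\beta_{u+e}\gamma_u$ are structure maps. It yields an $e'$-interleaving for every $e'\ge e$. The distance $\dil(\mathcal M,\mathcal N)$ is the infimum of the numbers $r$ for which an $(r,\dots,r)$-interleaving exists. Interleavings of bigraded modules are required to preserve the bidegree.

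A one-parameter module over a field is \emph{q-tame} if its structure maps $\mathcal M_s\to\mathcal M_t$ have finite rank for all $s<t$. Such a module has a persistence diagram, which we call its \emph{barcode}. The bottleneck distance $W_\infty$ between the barcodes of two q-tame modules equals their interleaving distance \cite[Theorem~5.14]{CSGO}. To apply this result, we extend modules by zero to negative parameters.

\subsection{Double homology}
Let $K$ be a simplicial complex on a finite ordered set, and let $K_J$ denote its full subcomplex on~$J$. By the Hochster decomposition \cite[Section~4.5]{BP}, the moment-angle complex $\mathcal Z_K$ has bigraded homology
\begin{equation}\label{eq_hochster}
  H_{-i,2j}(\mathcal Z_K)\cong\bigoplus_{|J|=j}\widetilde H_{\ell}(K_J),\qquad \ell=j-i-1.
\end{equation}
For fixed $\ell$, these groups form a complex whose differential $\partial'$ raises $j$ by one. For $J=\{v_0<\dots<v_j\}$, the component $\widetilde H_\ell(K_{J\setminus v_k})\to\widetilde H_\ell(K_J)$ of $\partial'$ is $(-1)^k$ times the map induced by inclusion. The homology of this complex is the \emph{double homology} $\HH_{-i,2j}(\mathcal Z_K)$. We omit the overall sign $(-1)^{\ell+1}$ used in \cite{LPSS,BLPSS}, since it does not affect homology.

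The simplices of $R(X,t)$ are the finite subsets of $X$ of diameter at most~$t$. For finite $X$, the module in~\eqref{eq_old} is $t\mapsto\HH_{*,*}(\mathcal Z_{R(X,t)})$. Its structure maps are induced by the inclusions $R(X,t)_J\subset R(X,t')_J$.

\section{Bigraded persistence of metric measure spaces}\label{sec_def}

\subsection{Double homology of marked complexes}
We describe a flag complex by the graph of its missing edges. We also need to restrict the sets $J$ allowed in~\eqref{eq_hochster}, which leads to the following notion.

\begin{definition}
A \emph{marked complex} $\Gamma$ is a simplicial complex, possibly infinite, in which some edges are declared \emph{marked}. Its simplices are finite sets and include~$\varnothing$. A \emph{morphism} is a simplicial map that takes each marked edge onto a marked edge. For a simplex $\sigma$ of $\Gamma$, let $K_\sigma$ be the simplicial complex of all subsets of $\sigma$ containing no marked edge.

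A graph $G$ without loops is regarded as the marked complex whose simplices are all finite sets of vertices, and whose marked edges are the edges of~$G$. Morphisms between graphs are then graph homomorphisms.
\end{definition}

Fix $\ell$ and put $F(\sigma)=\widetilde H_\ell(K_\sigma)$. Let $C^j(\Gamma)$ be the module of functions $c$ which assign an element $c(v_1,\dots,v_j)\in F(\sigma)$ to each tuple whose set of entries $\sigma$ is a simplex. We require $c$ to change sign under transpositions and to vanish on tuples with a repeated entry. Set
\[
  (\partial'c)(v_0,\dots,v_j)=\sum_{k=0}^j(-1)^k\,c(v_0,\dots,\widehat{v_k},\dots,v_j),
\]
where each term is sent to $F(\{v_0,\dots,v_j\})$ by the map induced by inclusion. We define
\[
  \HH_{-i,2j}(\Gamma)=H^j\bigl(C^*(\Gamma),\partial'\bigr),\qquad \ell=j-i-1.
\]
If $\Gamma$ is the graph of missing edges of a finite flag complex $K$, then $C^*(\Gamma)$ is the complex~\eqref{eq_hochster}, so that $\HH_{-i,2j}(\Gamma)=\HH_{-i,2j}(\mathcal Z_K)$.

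\begin{proposition}\label{prop_functor}
Each $\HH_{-i,2j}$ is a contravariant functor on marked complexes.
\end{proposition}

\begin{proof}
Let $f\colon\Gamma\to\Gamma'$ be a morphism and $\sigma$ a simplex of~$\Gamma$. If $\rho\subset f(\sigma)$ contains no marked edge, then neither does $\sigma\cap f^{-1}(\rho)$. Hence every section of the surjection $\sigma\to f(\sigma)$ is a simplicial map $K_{f(\sigma)}\to K_\sigma$, and any two sections are contiguous. They all induce the same homomorphism
\[
  f^\sigma\colon F(f(\sigma))\to F(\sigma).
\]
A section chosen for a face of $\sigma$ extends to one for $\sigma$, so the maps $f^\sigma$ commute with inclusions of faces. Therefore
\[
  (f^*c)(v_1,\dots,v_j)=f^{\{v_1,\dots,v_j\}}\bigl(c(fv_1,\dots,fv_j)\bigr)
\]
defines a map of complexes $C^*(\Gamma')\to C^*(\Gamma)$. A composite of sections is a section, so $(gf)^*=f^*g^*$.
\end{proof}

\subsection{The mass parameter}
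By an \emph{mm-space} $(X,\mu)$ we mean a pseudo-metric space with a probability measure, defined on a $\sigma$-algebra that contains the open sets. In a finite space all subsets are taken to be measurable. For $A,B\subset X$ we write
\[
  d_X(A,B)=\inf\{d_X(a,b)\colon a\in A,\ b\in B\},\qquad \inf\varnothing=\infty .
\]

\begin{definition}\label{def_modules}
For any pseudo-metric space $X$ and $t\ge0$, let $G(X,t)$ be the graph on $X$ in which $x$ and $x'$ are adjacent if $d_X(x,x')>t$. For an mm-space $(X,\mu)$ and $t,m\ge0$, let $G_\mu(t,m)$ be the graph whose vertices are the measurable sets $A\subset X$ with $\mu(A)>m$, and in which $A$ and $B$ are adjacent if $d_X(A,B)>t$.

These graphs shrink as the parameters grow. By Proposition~\ref{prop_functor}, we obtain persistence modules
\begin{align*}
  \PHHZ_{-i,2j}(X)&\colon\ t\mapsto\HH_{-i,2j}\bigl(G(X,t)\bigr),\\
  \PHHZ_{-i,2j}(X,\mu)&\colon\ (t,m)\mapsto\HH_{-i,2j}\bigl(G_\mu(t,m)\bigr).
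\end{align*}
Their sums over all $i,j\ge0$ are denoted by $\PHHZ(X)$ and $\PHHZ(X,\mu)$.
\end{definition}

For finite $X$, the first module is that of~\cite{BLPSS}. Indeed, the missing edges of $R(X,t)$ form the graph $G(X,t)$, and the sections defining the structure maps are the inclusions $R(X,t)_J\subset R(X,t')_J$. The second module is then also the double homology of a family of moment-angle complexes. The two are compared in Proposition~\ref{prop_compare}.

In bidegree $(-1,4)$, the module $\PHHZ(X,\mu)$ detects how far apart two sets of a given mass can be. This quantity is Gromov's separation distance~\cite{Gr}. We use the following form of this observation.

\begin{proposition}\label{prop_edge}
Suppose that $\PHHZ_{-1,4}(X,\mu)$ and $\PHHZ_{-1,4}(Y,\nu)$ are $e$-interleaved, and let $u\in\RR^2_{\ge0}$. If $G_\mu(u+e)$ has no edges, then $G_\nu(u+2e)$ has no edges. The analogous statement holds for the one-parameter modules.
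\end{proposition}

\begin{proof}
Here $\ell=0$ and $j=2$. For any graph $G$ we have $C^1(G)=0$, and $C^2(G)=0$ if $G$ has no edges. The formula $\omega_G(v,w)=[w]-[v]$ defines a cocycle, whose class is nonzero if $G$ has an edge. It restricts to the corresponding cocycle of any subgraph. Thus, if $G_\nu(u+2e)$ has an edge, the structure map of $\PHHZ_{-1,4}(Y,\nu)$ from $u$ to $u+2e$ is nonzero. This map factors through $\HH_{-1,4}(G_\mu(u+e))$.
\end{proof}

\section{Stability}\label{sec_stab}

\subsection{Distances between mm-spaces}
The \emph{distortion} $\dis C$ of a subset $C\subset X\times Y$ is the supremum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in C$. A \emph{correspondence} is a subset that projects onto both factors, and $2\dgh(X,Y)$ is the infimum of the distortions of correspondences \cite[Theorem~7.3.25]{BBI}. A \emph{coupling} of $(X,\mu)$ and $(Y,\nu)$ is a probability measure on $X\times Y$ with marginals $\mu$ and~$\nu$.

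\begin{definition}\label{def_close}
Let $\epsilon,\delta\ge0$. Two mm-spaces $(X,\mu)$ and $(Y,\nu)$ are \emph{$(\epsilon,\delta)$-matched} if there are a coupling $\pi$ and a measurable set $C\subset X\times Y$ with $\pi(C)\ge1-\delta$ and $\dis C\le2\epsilon$.

They are \emph{$(\epsilon,\delta)$-close} if there is a coupling $\pi$ with the following property. For every $1$-Lipschitz $f\colon X\to\RR$ there is a $1$-Lipschitz $g\colon Y\to\RR$ such that
\begin{equation}\label{eq_partner}
  \pi\bigl\{(x,y)\colon |f(x)-g(y)|>\epsilon\bigr\}\le\delta,
\end{equation}
and for every $1$-Lipschitz $g$ there is a $1$-Lipschitz $f$ satisfying~\eqref{eq_partner}. We call $f$ and $g$ \emph{partners}, and the set in~\eqref{eq_partner} their \emph{exceptional set}. The \emph{observable distance} $\dc(X,Y)$ is the infimum of the numbers $\epsilon$ for which the spaces are $(\epsilon,\epsilon)$-close.
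\end{definition}

For complete separable metric spaces with Borel measures, this agrees with Gromov's definition \cite[Theorem~5.2]{Na}. For such spaces, the infimum of the numbers $\epsilon$ for which they are $(\epsilon/2,\epsilon)$-matched is the box distance \cite[Theorem~1.1]{Na}, which is equivalent to the Gromov--Prokhorov distance. The following comparisons are standard.

\begin{proposition}\label{prop_distances}
\textup{(a)} Any two finite pseudo-metric spaces $X$ and $Y$ carry measures, positive at every point, for which they are $(\dgh(X,Y),0)$-matched.

\textup{(b)} Spaces that are $(\epsilon,\delta)$-matched are $(\epsilon,\delta)$-close.
\end{proposition}

\begin{proof}
For (a), take the marginals of the uniform measure on an optimal correspondence. For (b), we may assume $\delta<1$, so that $C\ne\varnothing$. Given a $1$-Lipschitz function $f$ on $X$, put
\[
  g(y)=\epsilon+\inf_{(x',y')\in C}\bigl(f(x')+d_Y(y,y')\bigr).
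\]
If $(x,y)\in C$, then every term of the infimum is at least $f(x')+d_X(x,x')-2\epsilon\ge f(x)-2\epsilon$, and one term equals~$f(x)$. So $|f(x)-g(y)|\le\epsilon$ on~$C$, and $g$ is finite and $1$-Lipschitz. The other direction is symmetric.
\end{proof}

Being close is much weaker than being matched, even for finite spaces.

\begin{example}\label{ex_cube}
Let $(X,\mu)$ be finite. Give $Y_N=X\times\{0,1\}^N$ the product of $\mu$ with the uniform measure, and the distance $d_X+N^{-3/4}h$, where $h$ is the Hamming distance. Couple $Y_N$ with $X$ by the projection.

We use the bounded differences inequality \cite[Theorem~6.2]{BLM}: if a function on $\{0,1\}^N$ changes by at most $c$ when one coordinate is changed, then it exceeds its mean by $a>0$ or more with probability at most $\exp(-2a^2/(Nc^2))$. As a partner of a $1$-Lipschitz function on $Y_N$, take its mean over the cube. As a partner of a function on $X$, take its pullback. This shows that $X$ and $Y_N$ are $(\epsilon,2\exp(-2\epsilon^2\sqrt N))$-close for every $\epsilon>0$. Hence $\dc(X,Y_N)\to0$.

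On the other hand, $\diam Y_N\ge N^{1/4}$, so $\dgh(X,Y_N)\to\infty$. A subset of $Y_N$ of diameter at most $N^{1/4}/4$ projects into a Hamming ball of radius $N/4$, so its measure is at most $e^{-N/8}$. Thus, for fixed $\epsilon$ and $\delta<1$, the spaces are not $(\epsilon,\delta)$-matched when $N$ is large. For the same reason, the normalized degree-Rips and subdivision-Rips complexes of $Y_N$ are eventually empty at any fixed scale and positive density. Those of $X$ are nonempty at all small densities.

Finally, by Proposition~\ref{prop_edge}, an $e$-interleaving of $\PHHZ(X)$ and $\PHHZ(Y_N)$ forces $\diam Y_N\le\diam X+2e$. So \eqref{eq_new} would be false without the mass parameter.
\end{example}

\subsection{The lifting operation}
Iterated doubling replaces each vertex by a fixed set of copies. In the next construction, the available copies of a vertex depend on the simplex in which it is considered.

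\begin{definition}
Let $n\ge1$. A \emph{carrier of order $n$} on a marked complex $\Gamma$ assigns a nonempty set $\Phi_\sigma(v)$ to each simplex $\sigma$ with $|\sigma|\le n$ and each $v\in\sigma$, in such a way that
\[
  \Phi_\sigma(v)\subset\Phi_{\sigma'}(v)\quad\text{for } v\in\sigma'\subset\sigma .
\]
Write $p(v,w)=v$. The simplices of the \emph{lift} $\Gamma^\Phi$ are the finite sets $\tau$ of pairs such that $p(\tau)$ is a simplex of $\Gamma$ with at most $n$ vertices, and $w\in\Phi_{p(\tau)}(v)$ for all $(v,w)\in\tau$. They form a simplicial complex by the inclusions above. An edge of $\Gamma^\Phi$ is marked if $p$ maps it onto a marked edge. Thus $p\colon\Gamma^\Phi\to\Gamma$ is a morphism.
\end{definition}

The projection $p$ need not have a section. Nevertheless, it satisfies a theorem of Vietoris--Begle type, which generalizes the flag case of \cite[Proposition~4.19]{BLPSS}.

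\begin{proposition}\label{prop_lift}
If $\Phi$ is a carrier of order $n$, then $p^*\colon\HH_{-i,2j}(\Gamma)\to\HH_{-i,2j}(\Gamma^\Phi)$ is an isomorphism for $j<n$.
\end{proposition}

\begin{proof}
Deleting from $\Gamma$ the simplices with more than $n$ vertices does not change $C^j(\Gamma)$ for $j\le n$, so it does not change the homology for $j<n$. We may therefore assume that $\Gamma$ has no such simplices. We show that $p^*$ is then a quasi-isomorphism.

Let $\tau$ be a simplex of $\Gamma^\Phi$. By the choice of marked edges, $p$ is a simplicial map $K_\tau\to K_{p(\tau)}$. For any section $s$, we have $ps=\mathrm{id}$, and $sp$ is contiguous to the identity. Hence $p^\tau\colon F(p(\tau))\to F(\tau)$ is an isomorphism. These isomorphisms commute with inclusions of faces, and we use them as identifications.

Let $\mathcal F^r\subset C^*(\Gamma^\Phi)$ be the subcomplex of functions that vanish on all simplices $\tau$ with $|p(\tau)|<r$. Filter $C^*(\Gamma)$ in the same way, using the identity in place of~$p$. Both filtrations are finite, and $p^*$ preserves them. The quotient $\mathcal F^r/\mathcal F^{r+1}$ is a product of complexes indexed by the simplices $\sigma=\{v_1,\dots,v_r\}$ of~$\Gamma$. The factor of $\sigma$ involves the simplices $\tau$ with $p(\tau)=\sigma$, and its differential involves only the faces of $\tau$ that still project onto~$\sigma$.

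Such a simplex $\tau$ is an arbitrary choice of a nonempty finite subset of each $\Phi_\sigma(v_k)$. Let $D_k$ be the oriented integral chain complex of the full simplex on $\Phi_\sigma(v_k)$, not augmented, and graded by the number of vertices. List first the vertices of $\tau$ over $v_1$, then those over $v_2$, and so on. This identifies the factor of $\sigma$ with
\[
  \Hom_{\mathbb Z}\bigl(D_1\otimes\dots\otimes D_r,\,F(\sigma)\bigr).
\]
The corresponding factor for $\Gamma$ is $F(\sigma)$, placed in degree~$r$. On it, $p^*$ is induced by the tensor product of the augmentations $D_k\to\mathbb Z$, where $\mathbb Z$ is placed in degree one. Each augmentation is a chain homotopy equivalence, since $\Phi_\sigma(v_k)\ne\varnothing$. Products of modules are exact, so $p^*$ is a quasi-isomorphism on every quotient of the filtration. The five lemma completes the proof.
\end{proof}

Let $G$ be a graph. Call two maps $f,g$ from the vertices of $\Gamma$ to those of $G$ \emph{adjacent} if, for every marked edge $\{v,w\}$, each of $f(v),g(v)$ is joined in $G$ to each of $f(w),g(w)$. Both maps are then morphisms. When $\Gamma$ is a graph, this is one step of a $\times$-homotopy in the sense of Dochtermann~\cite{Do}.

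\begin{proposition}\label{prop_adjacent}
Adjacent maps induce the same homomorphism in double homology.
\end{proposition}

\begin{proof}
Fix $j$ and put $n=j+1$. As above, we may assume that all simplices of $\Gamma$ have at most $n$ vertices. Take the constant carrier $\Phi_\sigma(v)=\{0,1\}$. The morphisms $s_k\colon\Gamma\to\Gamma^\Phi$, $s_k(v)=(v,k)$, are sections of~$p$. Hence $s_0^*=s_1^*=(p^*)^{-1}$ on $\HH_{-i,2j}$. By adjacency, the rules $h(v,0)=f(v)$ and $h(v,1)=g(v)$ define a morphism $h\colon\Gamma^\Phi\to G$. So $f^*=s_0^*h^*=s_1^*h^*=g^*$.
\end{proof}

This already removes the finiteness assumption from~\eqref{eq_old}. The argument is the one given in~\cite{CSO} for ordinary homology, with adjacency in place of contiguity.

\begin{theorem}\label{thm_GH}
Inequality~\eqref{eq_old} holds for all nonempty pseudo-metric spaces.
\end{theorem}

\begin{proof}
Let $C$ be a correspondence of finite distortion~$e$. Choose maps $f\colon X\to Y$ and $g\colon Y\to X$ with $(x,fx)\in C$ and $(gy,y)\in C$. They are homomorphisms $G(X,t+e)\to G(Y,t)$ and $G(Y,t+e)\to G(X,t)$ for all~$t$. If $d_X(x,x')>t+2e$, then $d_Y(fx,fx')>t+e$. Since $x$ and $gfx$ both correspond to $fx$, each of $x,gfx$ is at distance greater than $t$ from each of $x',gfx'$. So $gf$ is adjacent to the inclusion $G(X,t+2e)\to G(X,t)$. The same holds for $fg$, and therefore $f^*$ and $g^*$ form an $e$-interleaving.
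\end{proof}

\begin{proposition}\label{prop_compare}
Suppose that every closed ball of radius $r\ge0$ in $(X,\mu)$ has measure greater than~$m_0$. Then for $m\le m_0$ there are maps
\[
  a\colon\PHHZ(X)_t\to\PHHZ(X,\mu)_{(t,m)},\qquad
  b\colon\PHHZ(X,\mu)_{(t,m)}\to\PHHZ(X)_{t+2r},
\]
natural in $(t,m)$, such that $ba$ and $ab$ are structure maps. In particular, if $X$ is finite and $m<\min_x\mu(\{x\})$, then the module $t\mapsto\PHHZ(X,\mu)_{(t,m)}$ is isomorphic to $\PHHZ(X)$.
\end{proposition}

\begin{proof}
Choose a point $f(A)$ in every nonempty measurable set $A$, and let $g(x)$ be the closed ball of radius $r$ about~$x$. We get homomorphisms $f\colon G_\mu(t,m)\to G(X,t)$ and $g\colon G(X,t+2r)\to G_\mu(t,m)$, given by the same rules for all parameters. The point $fg(x)$ is within $r$ of $x$, and every point of $gf(A)$ is within $r$ of~$A$. Hence $fg$ and $gf$ are adjacent to the inclusions $G(X,t+2r)\to G(X,t)$ and $G_\mu(t+2r,m)\to G_\mu(t,m)$. Put $a=f^*$ and $b=g^*$. The last assertion is the case $r=0$.
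\end{proof}

\subsection{Stability under transfers}
Fix a coupling $\pi$ of $(X,\mu)$ and $(Y,\nu)$. The following data move any $n$ subsets of $X$ to $Y$ simultaneously, losing little mass and little separation.

\begin{definition}
An \emph{$(\epsilon,\delta)$-transfer of order $n$} from $X$ to $Y$ assigns a measurable set $A_I\subset Y$ to each family $I$ of at most $n$ nonempty measurable subsets of $X$ and each $A\in I$, so that
\begin{itemize}
\item[(T1)] $A_J\subset A_I$ for $A\in I\subset J$;
\item[(T2)] $d_Y(A_I,B_I)\ge d_X(A,B)-2\epsilon$ for $A,B\in I$;
\item[(T3)] $\pi\bigl(A\times(Y\setminus A_I)\bigr)\le\delta$.
\end{itemize}
Transfers from $Y$ to $X$ are defined symmetrically, using the same coupling.
\end{definition}

\begin{theorem}\label{thm_transfer}
If there are $(\epsilon,\delta)$-transfers of order $j+1$ in both directions, then $\PHHZ_{-i,2j}(X,\mu)$ and $\PHHZ_{-i,2j}(Y,\nu)$ are $(2\epsilon,\delta)$-interleaved.
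\end{theorem}

\begin{proof}
Denote the two modules by $\mathcal M$ and $\mathcal N$, and put $e=(2\epsilon,\delta)$ and $u=(t,m)$. All carriers below have order $j+1$, so Proposition~\ref{prop_lift} applies to them.

\emph{Construction of the maps.} On the graph $G_\mu(u+e)$, define
\[
  \Phi_I(A)=\bigl\{S\subset A_I \text{ measurable}\colon \pi\bigl(A\times(Y\setminus S)\bigr)\le\delta\bigr\}.
\]
This set contains $A_I$ by (T3), and $\Phi$ is a carrier by (T1). Let $\Gamma_u=G_\mu(u+e)^\Phi$. A vertex $(A,S)$ of $\Gamma_u$ satisfies
\[
  \nu(S)\ge\pi(A\times S)\ge\mu(A)-\delta>m .
\]
If $\{(A,S),(B,T)\}$ is a marked edge and $I=\{A,B\}$, then $S\subset A_I$ and $T\subset B_I$. So $d_Y(S,T)\ge d_X(A,B)-2\epsilon>t$ by (T2). Thus $q(A,S)=S$ is a morphism, and we have a diagram
\[
  G_\mu(u+e)\xleftarrow{\ p\ }\Gamma_u\xrightarrow{\ q\ }G_\nu(u).
\]
Put $\gamma_u=(p^*)^{-1}q^*\colon\mathcal N_u\to\mathcal M_{u+e}$. The sets $\Phi_I(A)$ do not depend on~$u$. Hence for $u\le u'$ the inclusion $\Gamma_{u'}\to\Gamma_u$ is a morphism commuting with $p$ and $q$, and $\gamma$ is natural.

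In the same way, the transfer from $Y$ to $X$ gives a carrier $\Psi$ on $G_\nu(u+e)$, a diagram
\[
  G_\nu(u+e)\xleftarrow{\ p'\ }\Gamma'_u\xrightarrow{\ q'\ }G_\mu(u),
  \qquad \Gamma'_u=G_\nu(u+e)^\Psi,
\]
and natural maps $\beta_u=(p'^*)^{-1}q'^*\colon\mathcal M_u\to\mathcal N_{u+e}$.

\emph{The composites.} By symmetry, it suffices to prove that $\gamma_{u+e}\beta_u=\iota^*$, where $\iota\colon G_\mu(u+2e)\to G_\mu(u)$ is the inclusion. Let $\Gamma=\Gamma_{u+e}$, with its morphisms $p$ to $G_\mu(u+2e)$ and $q$ to $G_\nu(u+e)$. The formula
\[
  \Theta_\tau(A,S)=\Psi_{q(\tau)}(S)
\]
defines a carrier on $\Gamma$, since $|q(\tau)|\le|\tau|$. Write the vertices of $\Gamma^\Theta$ as triples $(A,S,A')$, and put
\[
  P(A,S,A')=(A,S),\qquad Q(A,S,A')=(S,A').
\]
Then $P\colon\Gamma^\Theta\to\Gamma$ is the projection of the lift, and $p'Q=qP$. The map $Q$ takes simplices to simplices of $\Gamma'_u$ by the definition of~$\Theta$. It takes marked edges onto marked edges because $qP$ does. So $Q$ is a morphism, and
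\begin{equation}\label{eq_composite}
  (pP)^*\gamma_{u+e}\beta_u=P^*q^*\beta_u=Q^*p'^*\beta_u=(q'Q)^*.
\end{equation}

We now compare the morphisms $\iota pP$ and $q'Q$ from $\Gamma^\Theta$ to $G_\mu(u)$. They send $(A,S,A')$ to $A$ and to $A'$, respectively. For every vertex we have $\mu(A)>m+2\delta$ and
\[
  \mu(A\setminus A')\le\pi\bigl(A\times(Y\setminus S)\bigr)+\pi\bigl((X\setminus A')\times S\bigr)\le2\delta .
\]
Hence $h(A,S,A')=A\cap A'$ is a vertex of $G_\mu(u)$. For a marked edge $\{(A,S,A'),(B,T,B')\}$, both $d_X(A,B)$ and $d_X(A',B')$ exceed~$t$. Passing to subsets cannot decrease these distances, so $h$ is adjacent both to $\iota pP$ and to~$q'Q$. Proposition~\ref{prop_adjacent} gives $(q'Q)^*=h^*=(pP)^*\iota^*$. Since $(pP)^*$ is an isomorphism, \eqref{eq_composite} implies $\gamma_{u+e}\beta_u=\iota^*$.
\end{proof}

\subsection{Stability for $\PHHZ(X,\mu)$}
We can now prove the main result. Part~(a) assumes nothing beyond closeness. Parts (b) and~(c) give shifts that do not depend on the bidegree.

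\begin{theorem}\label{thm_main}
Let $(X,\mu)$ and $(Y,\nu)$ be $(\epsilon,\delta)$-close mm-spaces.
\begin{itemize}
\item[(a)] For all $i,j\ge0$, the modules $\PHHZ_{-i,2j}(X,\mu)$ and $\PHHZ_{-i,2j}(Y,\nu)$ are $(2\epsilon,(j+1)\delta)$-interleaved. Consequently, \eqref{eq_new} holds for all mm-spaces.
\item[(b)] Suppose that $X$ has $N$ measurable subsets of diameter at most $\rho$ whose union has measure at least $1-\kappa$. Then $\PHHZ(X,\mu)$ and $\PHHZ(Y,\nu)$ are $(2\epsilon+2\rho,\,N\delta+\kappa)$-interleaved.
\item[(c)] If the spaces are $(\epsilon,\delta)$-matched, then $\PHHZ(X,\mu)$ and $\PHHZ(Y,\nu)$ are $(2\epsilon,\delta)$-interleaved.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we construct transfers in both directions and apply Theorem~\ref{thm_transfer}.

(a) For each nonempty measurable $A\subset X$, fix a partner $g_A$ of the $1$-Lipschitz function $d_X(A,\cdot)$, with exceptional set~$E_A$. For a family $I$ of at most $j+1$ such sets and $A\in I$, consider the closed set
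\[
  A_I=\bigl\{y\in Y\colon g_A(y)\le\epsilon,\ \ g_B(y)\ge d_X(A,B)-\epsilon\ \text{ for all } B\in I\bigr\}.
\]
Condition (T1) is clear. If $y\in A_I$ and $y'\in B_I$, then
\[
  d_Y(y,y')\ge g_A(y')-g_A(y)\ge d_X(A,B)-2\epsilon,
\]
which is (T2). If $x\in A$, then $d_X(A,x)=0$ and $d_X(B,x)\ge d_X(A,B)$. It follows that
\[
  A\times(Y\setminus A_I)\subset\bigcup_{B\in I}E_B,
\]
and the union has measure at most $(j+1)\delta$. So we have an $(\epsilon,(j+1)\delta)$-transfer of order $j+1$. The opposite transfer is constructed symmetrically. Taking $\delta=\epsilon$ gives \eqref{eq_new} for $j\ge1$. For $j=0$ the module does not depend on the space.

(c) Let $\pi$ and $C$ be as in Definition~\ref{def_close}. For every $I$, let $A_I$ be the closure of
\begin{equation}\label{eq_image}
  \{y\in Y\colon (x,y)\in C\text{ for some }x\in A\}.
\end{equation}
Condition (T1) is trivial, and (T3) holds because $A\times(Y\setminus A_I)$ is disjoint from~$C$. Condition (T2) follows from the inequality $d_Y(y,y')\ge d_X(x,x')-2\epsilon$ for $(x,y),(x',y')\in C$. This gives an $(\epsilon,\delta)$-transfer of every order. The opposite transfer is symmetric.

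(b) Denote the subsets by $U_1,\dots,U_N$; we may assume them nonempty. Choose $x_k\in U_k$ and a partner $g_k$ of $d_X(x_k,\cdot)$. Remove the $N$ exceptional sets from $(\bigcup_kU_k)\times Y$ and call the remainder~$C$. Then $\pi(C)\ge1-N\delta-\kappa$. For $(x,y),(x',y')\in C$ with $x\in U_k$,
\begin{align*}
  d_Y(y,y')\ge g_k(y')-g_k(y)&\ge d_X(x_k,x')-d_X(x_k,x)-2\epsilon\\
  &\ge d_X(x,x')-2\rho-2\epsilon .
\end{align*}
As in (c), the closures of the sets~\eqref{eq_image} form an $(\epsilon+\rho,N\delta+\kappa)$-transfer of every order from $X$ to~$Y$.

For the opposite direction, let $S\subset Y$ be nonempty and measurable. For every $I$, let $S_I$ be the union of those $U_k$ for which $\pi(U_k\times S)>\delta$. Then $\pi((X\setminus S_I)\times S)\le N\delta+\kappa$. To check (T2), suppose that $\pi(U_k\times S)>\delta$ and $\pi(U_l\times T)>\delta$. Let $f$ be a partner of $d_Y(S,\cdot)$. There are points $(x,y)\in U_k\times S$ and $(x',y')\in U_l\times T$ outside its exceptional set, and
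\[
  d_X(x,x')\ge f(x')-f(x)\ge d_Y(S,T)-2\epsilon .
\]
Hence $d_X(U_k,U_l)\ge d_Y(S,T)-2\epsilon-2\rho$, as required.
\end{proof}

To obtain \eqref{eq_old} from Theorem~\ref{thm_main}\,(a), give two finite spaces the measures of Proposition~\ref{prop_distances}, which make them $(\dgh(X,Y),0)$-close. Restrict the resulting $(2\dgh(X,Y),0)$-interleaving to $m=0$, and apply Proposition~\ref{prop_compare}.

\begin{example}
Neither coordinate of the shift in (c) can be lowered. Let $2\epsilon<D$ and $\delta<\frac14$. Let $X$ consist of two points at distance $D$ with masses $\frac14$ and~$\frac34$. Let $Y$ consist of two points at distance $D+2\epsilon$ with masses $\frac14+\delta$ and $\frac34-\delta$. These spaces are $(\epsilon,\delta)$-matched. Suppose that their modules are $e$-interleaved with $e=(e_1,e_2)\le(2\epsilon,\delta)$. Proposition~\ref{prop_edge} with $u+e=(D,e_2)$ gives $e_1=2\epsilon$, and with $u+e=(e_1,\frac14)$ it gives $e_2=\delta$.

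The case $\delta=0$ shows that $2\epsilon$ is also optimal in~(a). We do not know whether the factor $j+1$ in (a) can be replaced by an absolute constant.
\end{example}

Continuity, however, is uniform over all bidegrees. For the distance to a point there is also a converse to stability, based on the classical relation between separation and concentration \cite{Gr,Sh}.

\begin{corollary}
If $(X,\mu)$ is separable and $\dc(X,Y_n)\to0$, then
\[
  \dil\bigl(\PHHZ(X,\mu),\PHHZ(Y_n,\nu_n)\bigr)\to0 .
\]
If $(X,\mu)$ is a single point, then for every mm-space $(Y,\nu)$,
\[
  \tfrac14\,\dc(X,Y)\le\dil\bigl(\PHHZ(X,\mu),\PHHZ(Y,\nu)\bigr)\le2\,\dc(X,Y).
\]
\end{corollary}

\begin{proof}
For any $\rho,\kappa>0$, a separable space satisfies the hypothesis of Theorem~\ref{thm_main}\,(b) with some~$N$. So the upper limit of the interleaving distances is at most $\max(2\rho,\kappa)$, which proves the first claim. The upper bound in the second claim is the case $N=1$, $\rho=\kappa=0$.

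For the lower bound, suppose that there is an $(r,r)$-interleaving with $r>0$. We show that the spaces are $(4r,4r)$-close; this is trivial unless $4r<1$. By Proposition~\ref{prop_edge}, the graph $G_\nu(2r,2r)$ has no edges. Let $g$ be a $1$-Lipschitz function on $Y$ with median~$c$. The set $\{g\le c\}$ has measure at least $\frac12>2r$, and its distance from $\{g\ge c+4r\}$ exceeds~$2r$. Therefore $\nu\{g\ge c+4r\}\le2r$, and likewise $\nu\{g\le c-4r\}\le2r$. So the constant $c$ is a partner of~$g$. A function on the point has its pullback as a partner.
\end{proof}

The next consequence concerns the original one-parameter module $\PHHZ(X)$. To estimate it we pass to the image of a structure map, as is usual in homology inference~\cite{CEH}. For $s\ge0$, define the one-parameter module
\[
  \PHHZ^s(Y,\nu)\colon\ t\mapsto\im\bigl(\PHHZ(Y,\nu)_{(t,s)}\to\PHHZ(Y,\nu)_{(t,3s)}\bigr).
\]

\begin{corollary}\label{cor_recover}
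Let $(X,\mu)$ and $(Y,\nu)$ be $(\epsilon,\delta)$-close, and let $s\ge\min(j+1,|X|)\,\delta$. If every closed ball of radius $r\ge0$ in $X$ has measure greater than $4s$, then
\[
  \dil\bigl(\PHHZ_{-i,2j}(X),\PHHZ^s_{-i,2j}(Y,\nu)\bigr)\le2\epsilon+2r .
\]
\end{corollary}

\begin{proof}
Denote the two modules in the inequality by $\mathcal P$ and $\mathcal L$. Let $\mathcal M$ and $\mathcal N$ be the two-parameter modules of $X$ and $Y$ in the same bidegree. They have a $(2\epsilon,s)$-interleaving $\beta,\gamma$, by Theorem~\ref{thm_main}\,(a), or by (b) applied to the points of~$X$. Let $a,b$ be the maps of Proposition~\ref{prop_compare} for $m_0=4s$. Consider the natural maps
\begin{align*}
  \varphi&\colon\mathcal P_t\xrightarrow{\,a\,}\mathcal M_{(t,0)}\xrightarrow{\,\beta\,}\mathcal N_{(t+2\epsilon,s)}\longrightarrow\mathcal L_{t+2\epsilon},\\
  \psi&\colon\mathcal L_t\subset\mathcal N_{(t,3s)}\xrightarrow{\,\gamma\,}\mathcal M_{(t+2\epsilon,4s)}\xrightarrow{\,b\,}\mathcal P_{t+2\epsilon+2r}.
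\end{align*}
The composite $\psi\varphi$ is a structure map, because $\gamma\beta$ and $ba$ are. Now let $\bar z\in\mathcal L_t$ be the image of $z\in\mathcal N_{(t,s)}$. By naturality, $\psi(\bar z)=b\gamma(z)$, where $\gamma(z)$ lies at mass~$2s$. Also by naturality, $\varphi$ equals $\beta a$ with $a$ taken at mass~$2s$. Hence $\varphi\psi(\bar z)=\beta ab\gamma(z)$, which is the image of $z$ in $\mathcal N_{(t+4\epsilon+2r,3s)}$. So $\varphi\psi$ is a structure map too. Following $\varphi$ by the structure map of length $2r$ gives a $(2\epsilon+2r)$-interleaving.
\end{proof}

\begin{example}\label{ex_gauss}
Let $\mu$ be a Borel probability measure on a closed set $X\subset\RR^k\subset\RR^N$. Let $x$ have law $\mu$, let $Z$ be an independent standard Gaussian vector in $\RR^N$, and let $\sigma>0$. Put $y=x+\sigma Z$ with probability $1-\eta$. With the remaining probability, draw $y$ from an arbitrary distribution of outliers. Let $\nu$ be the law of~$y$. We claim that for $0<\delta<1$ the spaces $(X,\mu)$ and $(\RR^N,\nu)$ are $(\epsilon,\delta+\eta)$-close, where
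\[
  \epsilon=\sigma\bigl(\sqrt k+\sqrt{2\ln(2/\delta)}\bigr).
\]

The coupling is the law of $(x,y)$. By Gaussian concentration \cite[Theorem~5.6]{BLM}, a $1$-Lipschitz function of $Z$ deviates from its mean by more than $\sqrt{2\ln(2/\delta)}$ with probability at most~$\delta$. So a $1$-Lipschitz function $g$ on $\RR^N$ has the partner $x\mapsto\mathbb E\,g(x+\sigma Z)$. Given a $1$-Lipschitz function on $X$, extend it to a $1$-Lipschitz function on $\RR^k$ and compose with the orthogonal projection $\mathrm{pr}\colon\RR^N\to\RR^k$. Unless $y$ is an outlier, the error is at most $\sigma|\mathrm{pr}\,Z|$. The function $|\mathrm{pr}\,Z|$ is $1$-Lipschitz with mean at most~$\sqrt k$, which proves the claim.

For instance, let $X$ be the vertex set of a unit square, with the uniform measure. Its barcode in bidegree $(-2,8)$ is the single bar $[1,\sqrt2)$, which disappears when one distant point is added to~$X$. Take $\eta=0.01$, $\delta=0.005$, $s=0.06$ and $r=0$. Corollary~\ref{cor_recover} shows that $\PHHZ^s(\RR^N,\nu)$ is within $10\sigma$ of $\PHHZ(X)$ in every bidegree and for every~$N$, although the noise typically has length about $\sigma\sqrt N$. This is a statement about the measure $\nu$ itself; we make no claim about small samples drawn from it.
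\end{example}

We finish with the statement for barcodes. For $u\in\RR^2_{\ge0}$, consider the restriction of $\PHHZ_{-i,2j}(X,\mu)$ to the ray $r\mapsto u+(r,r)$.

\begin{corollary}
Let $\mathbf k$ be a field. For a separable mm-space $(X,\mu)$ this restriction is q-tame, so it has a barcode $\BDB^u_{-i,2j}(X,\mu)$. For any two separable mm-spaces and every~$u$,
\[
  W_\infty\bigl(\BDB^u_{-i,2j}(X,\mu),\BDB^u_{-i,2j}(Y,\nu)\bigr)\le(j+1)\,\dc(X,Y).
\]
\end{corollary}

\begin{proof}
Given $r>0$, choose finitely many closed balls of radius $r/2$ that cover $X$ up to measure~$r$. Send each point to the centre of the first ball containing it, and the uncovered points to the first centre. With the image measure, the centres form a finite mm-space that is $(r/2,r)$-matched with~$X$. By Theorem~\ref{thm_main}\,(c), every structure map of shift $(2r,2r)$ factors through a finite-dimensional vector space. This proves q-tameness. An $(r,r)$-interleaving restricts to an $r$-interleaving on the ray, so the inequality follows from~\eqref{eq_new} and \cite[Theorem~5.14]{CSGO}.
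\end{proof}

\end{document}
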